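# WHEN DO LOGS TRANSFER ACROSS DIAGNOSTICS? OFFLINE HARNESS LEARNING AND THE LESS-NOISY ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A harness for a tool-using agent may have to be learned from logs recorded with diagnostics other than those it will use. We determine when this is possible if the damage label read by the diagnostics is only part of the hidden state. We assume read-only diagnostics with known, conditionally independent noise, a fixed logging channel, and trajectory-level coverage of interventions. Polynomially many episodes then suffice for all POMDPs if and only if the logging channel is *less noisy*, in the sense of Körner and Marton, than every deployed diagnostic. This is strictly weaker than being able to simulate those diagnostics. When the condition holds, an explicit backward recursion evaluates any passive monitor without bias and with no more variance than a deployment of that monitor, at every horizon. When it fails and diagnostics are free, exponentially many episodes are necessary even for POMDPs of polynomial size. Simulability instead marks the limit of efficient black-box evaluation in unrestricted environments.

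## 1 INTRODUCTION

A harness watches a tool-using agent, runs diagnostics, and intervenes when it suspects hidden damage. Its training logs often come from a different monitoring arrangement. They may contain occasional expert audits, for example, while the deployed harness runs a cheap classifier at every step.

Anonymous (2027) shows that evidence can be shared across diagnostics. In that model the audited label is the entire hidden state, so consecutive audits identify the dynamics. In an actual system the label summarizes a much larger state, which includes files, permissions, and the agent's plan. Consecutive labels then need not determine how damage behaves over a long episode.

Two standard approaches remain. One is to simulate the deployed diagnostic from the logged readings and replay the harness. This requires the diagnostic to be a garbling of those readings in the sense of Blackwell (1953). The other is to apply importance weights or signed noise corrections, whose usual variance bounds grow exponentially with the number of checks. We therefore ask: *Which diagnostics can a log support when nothing is assumed about the dynamics of the label?*

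The answer is the less-noisy order. Consider the binary check in the AppWorld study of Anonymous (2027), which errs with probability $0.2$, and a log that audits each step with probability $q$. Replay requires $q\ge0.6$. We show that the statistical threshold is $q=0.36$. At or above it, one logged episode estimates the performance of any passive monitor using this check as accurately as one deployment episode. Below it, the number of episodes required can be exponential in the horizon.

The contributions are as follows. All assume known read-only channels with conditionally independent noise.

- We introduce *Backward Replay*, an unbiased estimator for adaptive diagnose-then-intervene policies. Its second moment is controlled by intervention coverage and by a price $\kappa\ge1$ for each diagnostic used. The price is one exactly when the log is less noisy than the diagnostic (Theorem 1).
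- We prove a comparator-dependent learning guarantee and an exponential lower bound. Under trajectory-level intervention coverage, they characterize the diagnostics for which POMDPs are learnable from polynomially many episodes (Theorems 2–3, Corollary 2).
- We show that, in unrestricted environments, black-box evaluation is efficient exactly when replay is possible (Theorem 4). Between the two thresholds the data suffice, and Backward Replay is efficient for harnesses with small, accessible memory.

## 2 RELATED WORK

**Offline learning under partial observability.** Anonymous (2027) and Lee et al. (2023) use labels of the full hidden state. Zhang & Jiang (2025) obtain polynomial evaluation bounds under belief coverage and revealing conditions. We need neither full-state labels nor a revealing condition. Our intervention coverage is defined on trajectories, however, and is more demanding than the latent coverage of Anonymous (2027). Neither guarantee contains the other.

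**Read-only measurements.** The assumption that measurements have no direct effect is used by Robins et al. (2008), Liu et al. (2021), and von Kleist et al. (2025). Reweighting on this basis costs $1/q$ for each measurement that the log makes with probability $q$. Our bound recovers this price for exact audits and identifies when a noisy diagnostic costs nothing. Linear signed corrections are used for noisy labels (Natarajan et al., 2013) and quantum error mitigation (Temme et al., 2017). Section 6 shows that a nonlinear correction can be necessary.

**Comparison of channels.** The less-noisy order is due to Körner & Marton (1977), and its $\chi^2$ form to Makur & Polyanskiy (2018). Polyanskiy & Wu (2017) treat its tensorization and its relation to erasure channels. Our induction is a variance counterpart of that coordinate-by-coordinate comparison. Comparing experiments through estimation risk is classical (Torgersen, 1991), as is the duality between testing and estimating linear functionals (Juditsky & Nemirovski, 2009).

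Theorem 3 builds on wiretap coding (Wyner, 1975; Csiszár & Körner, 1978) and XOR amplification (Sahai & Vadhan, 2003). Theorem 4 adapts the idea of Ishai et al. (2022), who showed that garbling is the boundary for wiretap coding under ideal obfuscation. To our knowledge, the estimator for adaptive harnesses and the resulting characterization of offline learnability are new.

## 3 PROBLEM FORMULATION

### 3.1 ENVIRONMENTS WITH PARTIAL DAMAGE LABELS

An episode has $H$ steps. The hidden state $s_h$ lies in a finite set of size $S$. It determines a visible context $x_h\in\mathcal X$ and a damage label $d_h\in\mathcal D$. An intervention $i_h\in\mathcal I$ leads to $s_{h+1}\sim T_h(\cdot\mid s_h,i_h)$, and $x_{H+1}$ is the visible outcome. The initial law, the transitions, and the maps defining $x_h$ and $d_h$ are unknown. All alphabets are finite.

The state may store the entire past, so the labels need not be Markov. Only Corollaries 1–2 give upper bounds that depend on $S$.

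### 3.2 DIAGNOSTICS AND HARNESSES

A *channel* is a stochastic matrix with rows indexed by $\mathcal D$ and no zero column.

**Assumption 1 (Known read-only diagnostics).** Diagnostic $m$ has a known channel $O_m$. Given everything preceding it, its output has law $O_m(\cdot\mid d_h)$. It affects the environment only through the interventions chosen afterward.

A harness $\pi$ has memory $v_h\in\mathcal V$, with $v_1$ fixed. At step $h$ it selects $m_h=\mathsf m_h(v_h,x_h)$, observes $y_h$, and sets

$$i_h=\mathsf i_h(v_h,x_h,y_h),\qquad v_{h+1}=\phi_h(v_h,x_h,y_h).$$

Storing the whole history gives every deterministic policy, and some optimal policy is deterministic. A *score* is a real function $\psi(v_{H+1},x_{H+1})$. Any function of the observed history is a score after enlarging the memory.

A *monitor* is a harness with $|\mathcal I|=1$. Its score might record whether it raised a correct alarm.

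### 3.3 DEPLOYMENT OBJECTIVE

The total cost $\ell\in[0,1]$ is a known function of the observed history. It may include terminal loss, diagnostic costs, and intervention costs. Write $J(\pi)=\mathbb E_\pi\ell$ and $\mathrm{SubOpt}(\pi)=J(\pi)-\min_{\pi'}J(\pi')$.

### 3.4 OFFLINE DATA

The learner receives $N$ independent, identically distributed episodes. Each records the contexts, the interventions, the outcome, and a reading $w_h$ at every step. It may also record other read-only readings.

**Assumption 2 (Logging channel and propensities).** Given everything preceding it, $w_h$ has law $W(\cdot\mid d_h)$ for a known channel $W$. The logger chooses $i_h$ using only the logged history and records its probability $\mu_h$. A known function $\underline\mu\ge0$ satisfies

$$\prod_{h=1}^H\mu_h\ge\underline\mu(x_{1:H},i_{1:H})$$

for all values of the readings. For monitors, $\underline\mu=1$.

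Suppose, for example, that the logger audits with a known, history-dependent probability $q_h\ge q$. Keeping each audit with probability $q/q_h$ produces the channel that reveals $d_h$ with probability $q$ and otherwise returns $\perp$.

Our lower bounds concern logs whose only readings are the $w_h$.

## 4 ALGORITHM: BACKWARD REPLAY

Replay converts a logged reading into a simulated diagnostic output. We instead convert a function of the diagnostic output into a function of the logged reading.

### 4.1 THE PRICE OF A DIAGNOSTIC

For a full-support distribution $p$ on $\mathcal D$ and a row vector $u\in\mathbb R^{\mathcal D}$, put

$$\|u\|_{p,O}^2=\sum_y\frac{(uO)(y)^2}{(pO)(y)}.$$

The *price* $\kappa(O)\in[1,\infty]$ is the least $\kappa$ such that

$$\|u\|_{p,O}^2\le\kappa\|u\|_{p,W}^2\qquad\text{for all }p,u.\tag{1}$$

If $u=\alpha p+\Delta$ with $\sum_d\Delta(d)=0$, then $\|u\|_{p,O}^2=\alpha^2+\|\Delta\|_{p,O}^2$. Thus $\kappa(O)=1$ says that $W$ preserves at least as much $\chi^2$ divergence as $O$ between any two inputs. In this case $W$ is *less noisy* than $O$. This agrees with the usual definition through relative entropy (Makur & Polyanskiy, 2018), but our proofs use only (1).

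We call $O$ a *garbling* of $W$ if $O=WK$ for a stochastic matrix $K$.

### 4.2 ONE-STEP CONVERSION

Squares of functions are taken entrywise.

**Lemma 1.** *Let $1\le\kappa<\infty$. Then $\kappa(O)\le\kappa$ if and only if, for every real function $f$ of the output of $O$, there is a real function $g$ of the output of $W$ such that*

$$Wg=Of,\qquad Wg^2\le\kappa\,Of^2\quad\text{at every }d\in\mathcal D.\tag{2}$$

The same $g$ works for every label, so it can be chosen without knowing the environment. For a garbling, $g=Kf$ satisfies (2) with $\kappa=1$. In general, finding $g$ is a convex feasibility problem with one variable per output of $W$.

For the upper bounds, assume that every $\kappa_m:=\kappa(O_m)$ is finite. Let $\Psi_m[f]$ be a fixed solution of (2) for $O_m$ and $\kappa_m$.

### 4.3 THE BACKWARD RECURSION

**Algorithm 1: Backward Replay**

**Require:** a harness $\pi$, a score $\psi$, and one logged episode.

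1. Set $G_{H+1}(v)=\psi(v,x_{H+1})$ for every memory state $v$.
2. For $h=H,\dots,1$ and every $v$, let $m=\mathsf m_h(v,x_h)$ and compute
$$f(y)=\mathbf 1\{\mathsf i_h(v,x_h,y)=i_h\}\,G_{h+1}(\phi_h(v,x_h,y)),\qquad G_h(v)=\Psi_m[f](w_h).$$
3. Return $Z=G_1(v_1)/\prod_h\mu_h$.

The algorithm solves at most $H|\mathcal V|$ instances of (2). Their size depends only on the channel alphabets.

### 4.4 PESSIMISTIC SELECTION

For a deployment history, define

$$\omega=\frac{\prod_{h=1}^H\kappa_{m_h}}{\underline\mu(x_{1:H},i_{1:H})},\qquad C(\pi)=\mathbb E_\pi\,\omega,$$

with $\omega=\infty$ when $\underline\mu=0$. For $\lambda>0$, use the score

$$\psi_\lambda=\frac{1-\ell}{1+\lambda\omega}.$$

This shrinkage follows the implicit-exploration approach of Gabbianelli et al. (2024).

Given a finite class $\Pi$, form $K$ disjoint groups of $\lfloor N/K\rfloor$ episodes. For each $\pi\in\Pi$, average the output of Algorithm 1 for $\psi_\lambda$ within each group and take a median of these averages. Return the harness $\widehat\pi$ with the largest median.

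## 5 THEORETICAL ANALYSIS

Assumptions 1–2 hold throughout. Proofs are in Appendices A–E.

**Theorem 1 (Evaluation).** *Suppose all prices are finite. In every environment, if $\mathbb E_\pi[\omega\psi^2]<\infty$, with $\infty\cdot0=0$, then*

$$\mathbb EZ=\mathbb E_\pi\psi,\qquad \mathbb EZ^2\le\mathbb E_\pi[\omega\psi^2].$$

*In particular, if $\pi$ is a monitor and $W$ is less noisy than all its diagnostics, then $\mathrm{Var}(Z)\le\mathrm{Var}_\pi(\psi)$.*

The harness may choose its diagnostics adaptively. Diagnostics of price one can be used any number of times without increasing the bound. Appendix B shows that the product of prices cannot be improved in general.

**Theorem 2 (Learning).** *Suppose all prices are finite, $\delta\in(0,1)$, and $N\ge K\ge8\log(|\Pi|/\delta)$. With probability at least $1-\delta$, every $\pi^\circ\in\Pi$ satisfies*

$$J(\widehat\pi)-J(\pi^\circ)\le2\lambda C(\pi^\circ)+\frac{4K}{\lambda N}.$$

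*If $C(\pi^\circ)\le C$, choosing $\lambda=\sqrt{2K/(CN)}$ gives the bound $4\sqrt{2KC/N}$.*

Only the comparator needs coverage. A bound on the number of states lets us compete with all policies.

**Corollary 1.** *Suppose all prices are finite, $S$ is known, and some optimal harness has $C(\pi^\star)\le C$ for a known $C$. There is a learner, not necessarily computationally efficient, such that with probability at least $1-\delta$,*

$$\mathrm{SubOpt}(\widehat\pi)=O\!\left(\sqrt{\frac CN\Big(HS^2|\mathcal I|\log(2SHN)+S\log(|\mathcal X||\mathcal D|)+\log\frac1\delta\Big)}\right).$$

Any failure of the less-noisy condition rules out a polynomial bound.

**Theorem 3 (Exponential lower bound).** *Fix $W$ and a set of diagnostics containing a channel $O$ with $\kappa(O)>1$. There are constants $a,b>0$ such that, for all sufficiently large $H$, two environments and a common logger have the following properties.*

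1. *Each environment has at most $H^b$ states, and diagnostics are free.*
2. *Only the last intervention matters. It is binary and is logged uniformly.*
3. *In each environment, a harness using only $O$ and at most $H^b$ memory states has cost at most $1/H$.*
4. *Every learner given $N\le e^{aH}$ episodes has expected suboptimality at least $0.4$ in one of the environments.*

*For the same $N$, there is also a monitor using only $O$ whose error rate cannot be estimated within $1/3$ with probability $2/3$ in all environments with at most $H^b$ states.*

**Corollary 2 (Characterization).** *Fix $W$ and a finite set of diagnostics, and let the only logged readings be those from $W$. Consider all environments and known costs for which some optimal harness has $1/\underline\mu\le C_0$ almost surely. Given $S$ and $C_0$, an $\epsilon$-optimal harness is learnable with probability $0.9$ from*

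$$\mathrm{poly}(S,H,|\mathcal X|,|\mathcal I|,C_0,1/\epsilon)$$

*episodes if and only if $W$ is less noisy than every diagnostic in the set.*

Backward Replay uses the memory structure of the harness. A *black-box evaluator* can only submit sequences $(x_{1:H},y_{1:H})$ to a monitor and observe its final verdict.

**Theorem 4 (Black-box evaluation).** *Consider monitors that use $O$ at every step and return a binary verdict. Place no restriction on their memory or on the number of environment states.*

1. *If $O$ is a garbling of $W$, the alarm rate can be estimated within $\epsilon$, with probability $2/3$, using $O(\epsilon^{-2})$ episodes and black-box queries.*
2. *Otherwise there is $a>0$ such that, for all sufficiently large $H$, every evaluator that is always accurate within $1/3$ with probability $2/3$ needs at least $e^{aH}$ episodes and queries in total.*

## 6 APPLICATION TO SELECTIVE AUDITS

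Let $W$ reveal the label with probability $q\in(0,1)$. For zero-sum $\Delta$, we have $\|\Delta\|_{p,W}^2=q\sum_d\Delta(d)^2/p(d)$. Hence

$$\kappa(O)=\max\{1,\eta(O)/q\},\qquad \eta(O)=\sup_{p,\ \Delta\ne0}\frac{\|\Delta\|_{p,O}^2}{\sum_d\Delta(d)^2/p(d)},$$

where the supremum is over zero-sum $\Delta$. The critical audit rate is therefore the $\chi^2$ contraction coefficient of the diagnostic. An exact audit has price $1/q$. Replay is possible exactly when $q\ge1-\sum_y\min_dO(y\mid d)$.

**A binary check.** Let $d,y\in\{\pm1\}$ and $\mathbb E[y\mid d]=\rho d$, with $0<\rho<1$. Then $\eta(O)=\rho^2$. For $f(y)=f_0+f_1y$, take

$$g(\perp)=f_0,\qquad g(d)=f_0+\frac\rho qf_1d.$$

This gives $Wg=Of$ and $Wg^2-Of^2=(\rho^2/q-1)f_1^2$. There are three regimes.

| Audit rate | Episodes needed to evaluate a monitor | Computation |
|---|---|---|
| $q\ge\rho$ | $O(\epsilon^{-2})$ | One black-box run per episode |
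| $\rho^2\le q<\rho$ | $O(\epsilon^{-2})$ | $O(H\lvert\mathcal V\rvert)$ operations per episode with access to memory; exponential in the worst case as a black box |
| $q<\rho^2$ | $e^{\Omega(H)}$ in the worst case | — |

The example in the introduction has $\rho=0.6$. For weak checks with $\rho=H^{-1/2}$, one audit per episode on average suffices, whereas replay needs $\sqrt H$.

**A check that requires nonlinear conversion.** Let there be three labels, and let $O$ report one of the two incorrect labels uniformly. Replay is impossible for every $q<1$. Nevertheless, $q=1/2$ gives price one. Take

$$g(\perp)=\mathrm{median}(f),\qquad g(d)=2(Of)(d)-\mathrm{median}(f).$$

The median lies between any two of the three values of $f$. It is therefore within one conditional standard deviation of $(Of)(d)$, which gives (2).

No linear map $f\mapsto g$ achieves price one at any $q<1$. Applying (2) at label $d$ to the indicator of $y=d$ forces $g(\perp)=0$. Linearity then gives $g(\perp)=0$ for every $f$. For $f\equiv1$, this yields $Wg^2=1/q>1$.

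## 7 CONCLUSION

Under Assumptions 1–2 and trajectory-level intervention coverage, the less-noisy order determines which diagnostics can be learned from a log with polynomially many episodes. Blackwell's order determines which permit efficient black-box evaluation in unrestricted environments.

Several questions remain open. We do not treat unknown channels or adaptive loggers that cannot be reduced to a fixed channel. The learner in Corollary 1 is not shown to be efficient. We also have not determined the best exponent $a$ in Theorem 3.

## A PROOF OF THE ONE-STEP CONVERSION

*Proof of Lemma 1.* Suppose (1) holds, and fix $f$.

First fix a full-support $p$. By Cauchy–Schwarz and (1),

$$(uOf)^2\le\|u\|_{p,O}^2\,(pOf^2)\le\kappa\,(pOf^2)\,\|u\|_{p,W}^2.$$

Thus $uW\mapsto uOf$ is a well-defined linear functional on the row space of $W$. Its squared norm is at most $\kappa\,pOf^2$ for the inner product $\langle\xi,\xi'\rangle=\sum_w\xi(w)\xi'(w)/(pW)(w)$. Let $\xi$ be its Riesz representer and put $g_p=\xi/(pW)$ entrywise. Then

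$$Wg_p=Of,\qquad pWg_p^2\le\kappa\,pOf^2.\tag{3}$$

It remains to remove the dependence on $p$. On the nonempty affine set $\mathcal G=\{g:Wg=Of\}$, consider the convex functions

$$c_d(g)=(Wg^2)(d)-\kappa(Of^2)(d).$$

Their maximum is coercive because $W$ has no zero column. It therefore attains its minimum $t$ on $\mathcal G$ at some $g^\star$.

The first-order condition for a maximum of convex functions gives a distribution $p^\star$, supported on the indices active at $g^\star$, such that $g^\star$ minimizes $\sum_dp^\star(d)c_d$ on $\mathcal G$. This minimum equals $t$.

Let $p$ be the mixture of $p^\star$ and the uniform distribution with weights $1-\varepsilon$ and $\varepsilon$. Since $c_d\ge-\kappa\|f\|_\infty^2$, equation (3) gives

$$0\ge\sum_dp(d)c_d(g_p)\ge(1-\varepsilon)t-\varepsilon\kappa\|f\|_\infty^2.$$

Letting $\varepsilon\downarrow0$ shows that $t\le0$. Hence $g^\star$ satisfies (2).

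Conversely, suppose (2) is always solvable. Given $p$ and $u$, take $f=(uO)/(pO)$ entrywise. Then $uOf=pOf^2=\|u\|_{p,O}^2$, so

$$\|u\|_{p,O}^4=(uWg)^2\le\|u\|_{p,W}^2\,(pWg^2)\le\kappa\|u\|_{p,W}^2\|u\|_{p,O}^2.$$

This proves (1). □

## B PROOF OF THE EVALUATION GUARANTEE

*Proof of Theorem 1.* Fix a state sequence $s=s_{1:H+1}$ and an intervention sequence $i=i_{1:H}$. Write

$$T(s\mid i)=\Pr(s_1)\prod_hT_h(s_{h+1}\mid s_h,i_h).$$

These sequences fix all contexts and labels. We define two experiments along them.

Under $\mathbb E^{\log}$, generate the logger's readings successively while holding $s$ and $i$ fixed. By Assumption 2, the $w_h$ are independent with laws $W(\cdot\mid d_h)$.

Under $\mathbb E^{\rm dep}_{h,v}$, start the harness at step $h$ with memory $v$, and generate its diagnostic outputs from the fixed labels. Let $A_h$ indicate that all its interventions from step $h$ onward agree with $i$.

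We claim that

$$\mathbb E^{\log}G_h(v)=\mathbb E^{\rm dep}_{h,v}[A_h\psi],\qquad \mathbb E^{\log}G_h(v)^2\le\mathbb E^{\rm dep}_{h,v}\Big[A_h\psi^2\prod_{t\ge h}\kappa_{m_t}\Big].\tag{4}$$

Both statements hold at $h=H+1$. At step $h$, the function $f$ in Algorithm 1 depends on the readings only through $w_{h+1:H}$. Conditioning on these readings leaves $w_h$ with law $W(\cdot\mid d_h)$. Lemma 1 therefore gives

$$\mathbb E^{\log}[G_h(v)\mid w_{h+1:H}]=\sum_yO_m(y\mid d_h)f(y),$$

$$\mathbb E^{\log}[G_h(v)^2\mid w_{h+1:H}]\le\kappa_m\sum_yO_m(y\mid d_h)f(y)^2.$$

Take expectations and apply the induction hypothesis at each memory state $\phi_h(v,x_h,y)$. This proves (4). The argument does not require $\Psi_m$ to be linear.

For any function $F$ of a logged episode and any function $F'$ of a deployment history, factorization of the two trajectory laws gives

$$\mathbb EF=\sum_{s,i}T(s\mid i)\,\mathbb E^{\log}\Big[F\prod_h\mu_h\Big],\qquad \mathbb E_\pi F'=\sum_{s,i}T(s\mid i)\,\mathbb E^{\rm dep}_{1,v_1}[A_1F'].\tag{5}$$

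Consider a pair with $T(s\mid i)>0$ and $\underline\mu=0$. Finiteness of $\mathbb E_\pi[\omega\psi^2]$ forces $A_1\psi=0$ almost surely. By (4), $G_1(v_1)=0$ almost surely as well. Such a pair contributes nothing.

For the other pairs, $\prod_h\mu_h\ge\underline\mu>0$. Their contributions to $\mathbb EZ$ and $\mathbb EZ^2$ are, respectively,

$$T(s\mid i)\,\mathbb E^{\log}G_1(v_1)\qquad\text{and at most}\qquad\frac{T(s\mid i)}{\underline\mu}\,\mathbb E^{\log}G_1(v_1)^2.$$

Summing and using (4)–(5) proves both claims. When $\omega=1$, subtracting the common squared mean gives the variance inequality. □

**Sharpness of the prices.** Fix $\kappa'<\kappa(O)<\infty$ and choose $p,u$ with $\|u\|_{p,O}^2>\kappa'\|u\|_{p,W}^2$. Let $f=(uO)/(pO)$, and give a monitor the possibly signed score $\psi=\prod_hf(y_h)$.

Suppose $Z(w_{1:H})$ is unbiased for every deterministic label sequence. Then $W^{\otimes H}Z=(Of)^{\otimes H}$. Pair this identity with $u^{\otimes H}$ and apply Cauchy–Schwarz. Under independent labels with law $p$,

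$$\|u\|_{p,O}^{4H}\le\|u\|_{p,W}^{2H}\,\mathbb EZ^2,\qquad \mathbb E_\pi\psi^2=\|u\|_{p,O}^{2H}.$$

Consequently, $\mathbb EZ^2\ge(\kappa')^H\,\mathbb E_\pi\psi^2$.

## C PROOF OF THE LEARNING GUARANTEES

*Proof of Theorem 2.* Put $r=1-\ell$ and $B(\pi)=\mathbb E_\pi[r-\psi_\lambda]$. Since $0\le r\le1$, we have pointwise

$$0\le r-\psi_\lambda\le\lambda\omega,\qquad \lambda\omega\psi_\lambda^2\le r-\psi_\lambda.$$

These inequalities also hold when $\omega=\infty$, where $\psi_\lambda=0$. Thus $B(\pi)\le\lambda C(\pi)$. By Theorem 1, the estimator has mean $\mathbb E_\pi\psi_\lambda$ and variance at most $B(\pi)/\lambda$.

Let $n=\lfloor N/K\rfloor\ge N/(2K)$. By Chebyshev's inequality, a group average deviates from its mean by more than $2\sqrt{B(\pi)/(\lambda n)}$ with probability at most $1/4$. By Hoeffding's inequality, the median $\widehat R(\pi)$ does so with probability at most $e^{-K/8}$. With probability at least $1-\delta$, every $\pi\in\Pi$ therefore satisfies

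$$|\widehat R(\pi)-\mathbb E_\pi\psi_\lambda|\le2\sqrt{\frac{B(\pi)}{\lambda n}}\le B(\pi)+\frac1{\lambda n}.$$

On this event, for every $\pi\in\Pi$,

$$1-J(\widehat\pi)\ge\widehat R(\widehat\pi)-\frac1{\lambda n}\ge\widehat R(\pi)-\frac1{\lambda n}\ge\mathbb E_\pi[2\psi_\lambda-r]-\frac{4K}{\lambda N}.\tag{6}$$

Finally,

$$\mathbb E_\pi[2\psi_\lambda-r]=1-J(\pi)-2B(\pi)\ge1-J(\pi)-2\lambda C(\pi).$$

This proves the theorem. □

*Proof of Corollary 1.* Let $\varepsilon=1/(4(H+1)N)$. Enumerate all maps from states to contexts and labels. Also enumerate all initial laws and transition rows whose entries are multiples of $1/\lceil S/\varepsilon\rceil$. The logarithm of the number of resulting environments is

$$O\big(HS^2|\mathcal I|\log(2SHN)+S\log(|\mathcal X||\mathcal D|)\big).$$

One of them has the true maps and is within total variation $\varepsilon$ of the true environment in every row and in the initial law. By coupling, its law of deployment histories is within $(H+1)\varepsilon$ of the true law under every policy.

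The known score $2\psi_\lambda-r$ lies in $[-1,1]$. For each enumerated environment, place in $\Pi$ a deterministic harness maximizing the expectation of this score. In the true environment, some member of $\Pi$ then comes within $4(H+1)\varepsilon=1/N$ of the expected score of $\pi^\star$.

Choose $K$ from the size of the enumeration and take $\lambda=\sqrt{2K/(CN)}$. If $N\ge K$, equation (6) gives

$$\mathrm{SubOpt}(\widehat\pi)\le4\sqrt{2KC/N}+1/N.$$

If $N<K$, the claimed bound is trivial because $C\ge1$. □

## D PROOF OF THE STATISTICAL LOWER BOUND

We first hide one bit from the log in a short block while leaving it readable by the deployed diagnostic. Taking the parity of many such bits makes the information in the log exponentially small and adds only one bit to the state.

### D.1 A SHORT WIRETAP CODE

The next lemma is the standard random-coding argument specialized to one bit.

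**Lemma 2.** *Suppose $\kappa(O)>1$. There are $R,\gamma>0$ such that, for every sufficiently large $n$, there are distributions $P_0,P_1$ on $\mathcal D^n$ with the following properties.*

1. *$P_0$ is a product distribution, and $P_1$ is a mixture of $M=\lceil e^{Rn}\rceil$ product distributions.*
2. *A test distinguishes $P_0O^{\otimes n}$ from $P_1O^{\otimes n}$ with both error probabilities at most $e^{-\gamma n}$.*
3. *$\mathrm{TV}(P_0W^{\otimes n},P_1W^{\otimes n})\le e^{-\gamma n}$.*

*Proof.* There are a full-support $p$ and a zero-sum $\Delta$ with $\|\Delta\|_{p,O}>\|\Delta\|_{p,W}$. Let $U$ be a uniform sign and draw a label from $p_U=p+tU\Delta$. For small $t>0$, both $p_+$ and $p_-$ have full support.

The mutual information between $U$ and the output of $O$ is

$$I_O=\tfrac12t^2\|\Delta\|_{p,O}^2+O(t^3),$$

and the same expansion holds for $I_W$. Fix $t$ so that $I_O>I_W$. Put $\beta=(I_O-I_W)/4$ and $R=I_W+2\beta$.

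Draw independent uniform codewords $c^1,\dots,c^M\in\{\pm1\}^n$. Define

$$P_0=p^{\otimes n},\qquad P_1=\frac1M\sum_{j=1}^M\bigotimes_{k=1}^np_{c^j_k},\qquad L_O(c,y)=\prod_{k=1}^n\frac{(p_{c_k}O)(y_k)}{(pO)(y_k)},$$

and define $L_W$ in the same way. Under the joint law of a uniform codeword and its channel output, each log-likelihood ratio is a sum of independent bounded variables. Hoeffding's inequality gives $\gamma_0>0$ such that

$$\Pr\{\log L_O<(R+\beta)n\}\le e^{-\gamma_0n},\qquad \Pr\{\log L_W>(R-\beta)n\}\le e^{-\gamma_0n}.\tag{7}$$

Let the test choose $1$ when $\max_jL_O(c^j,y)\ge e^{(R+\beta)n}$. Under $P_0$, Markov's inequality and a union bound give error at most $2e^{-\beta n}$ for every code. Under $P_1$, its error averaged over the code is at most $e^{-\gamma_0n}$ by (7).

For the log, write $L_W=L'+L''$, where $L'=L_W\mathbf 1\{L_W\le e^{(R-\beta)n}\}$. Take $c$ uniform and $w\sim(pW)^{\otimes n}$ independently. Then $\mathbb E_cL_W(c,w)=1$ for every $w$. Moreover,

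$$\mathbb E(L')^2\le e^{(R-\beta)n},\qquad \mathbb EL''\le e^{-\gamma_0n}.$$

Independence of the codewords now gives

$$\begin{aligned}
2\,\mathbb E_{\rm code}\mathrm{TV}(P_0W^{\otimes n},P_1W^{\otimes n})
&=\mathbb E\Big|\frac1M\sum_jL_W(c^j,w)-1\Big|\\
&\le\sqrt{\mathbb E(L')^2/M}+2\,\mathbb EL''\\
&\le e^{-\beta n/2}+2e^{-\gamma_0n}.
\end{aligned}$$

Some code therefore makes the sum of this total variation and the error under $P_1$ exponentially small. Choosing $\gamma$ small enough proves the lemma. □

### D.2 PROOF OF THEOREM 3

Set $n=\lceil(2/\gamma)\log H\rceil$ and $k=\lfloor H/n\rfloor$. For large $H$, we have $nk\ge H/2$.

For $\theta\in\{0,1\}$, the environment draws independent uniform bits $b_1,\dots,b_k$. During block $j$, it generates $n$ labels from $P_{b_j}$. Any remaining labels are constant, as are the contexts before the outcome. Define

$$B=\theta\oplus b_1\oplus\cdots\oplus b_k.$$

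The outcome, which is also the cost, is $\mathbf 1\{i_H\ne B\}$. Earlier interventions have no effect. The logger plays $0$ before step $H$ and a uniform bit at step $H$.

The environment need only store the running parity, the current mixture component, and the current label. Including two outcome states, it has at most $2(M+1)|\mathcal D|+2=H^{O(1)}$ states.

For each $\theta$, a harness can store the current block of outputs from $O$, apply the test in Lemma 2, and maintain the parity of the results. It plays this parity XOR $\theta$ at the last step. Its memory has size $H^{O(1)}$, and its error probability is at most $ke^{-\gamma n}\le1/H$. This proves properties 1–3.

Let $Q_0,Q_1$ be the laws of the readings in the $k$ blocks, conditional on the parity of $b_1,\dots,b_k$ being $0$ or $1$. Expanding the tensor product gives

$$Q_0-Q_1=2^{1-k}\big(P_0W^{\otimes n}-P_1W^{\otimes n}\big)^{\otimes k}.$$

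Hence

$$\mathrm{TV}(Q_0,Q_1)=\mathrm{TV}(P_0W^{\otimes n},P_1W^{\otimes n})^k\le e^{-\gamma H/2}.$$

A logged episode reveals $B$, which is uniform in both environments. Given $B$, its block readings have law $Q_{B\oplus\theta}$. The two laws of the full dataset are therefore within total variation $Ne^{-\gamma H/2}$.

Whatever diagnostics a harness uses, its observations before the outcome have the same law in both environments. Changing $\theta$ flips its loss, so $J_0(\pi)+J_1(\pi)=1$ for every policy. Every learner consequently satisfies

$$\mathbb E_0J_0(\widehat\pi)+\mathbb E_1J_1(\widehat\pi)\ge1-Ne^{-\gamma H/2}.$$

In one environment, its expected suboptimality is at least

$$\frac12-\frac1H-\frac N2e^{-\gamma H/2}.$$

This exceeds $0.4$ for $N\le e^{\gamma H/4}$ and large $H$.

For the statement about monitors, remove the intervention and make $B$ the outcome. The monitor that predicts the decoded parity has error rate at most $1/H$ when $\theta=0$ and at least $1-1/H$ when $\theta=1$. The same total variation bound rules out the stated estimation accuracy. □

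*Proof of Corollary 2.* If all prices are one, some optimal harness has $C(\pi^\star)\le C_0$, and Corollary 1 applies. Otherwise use Theorem 3. An optimal harness in its environments can play $0$ before the last step, so $C_0=2$. Suboptimality at most $0.1$ with probability $0.9$ would imply expected suboptimality at most $0.2$, which is impossible with polynomially many episodes. □

## E PROOF OF THE BLACK-BOX CHARACTERIZATION

*Proof of Theorem 4.* If $O=WK$, draw $y_h\sim K(\cdot\mid w_h)$ independently and run the monitor. The resulting verdict has its deployment distribution. Averaging proves part 1.

Suppose instead that $O$ lies outside the compact convex set of garblings of $W$. Let $d$ be uniform. Separation, followed by an affine rescaling, gives a function $\sigma(d,y)\in[0,1]$ and $\gamma>0$ such that

$$\mathbb E_{d,\ y\sim O(\cdot\mid d)}\sigma(d,y)=\alpha+2\gamma,$$

where

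$$\alpha=\mathbb E\,A(w),\qquad A(w)=\max_y\mathbb E[\sigma(d,y)\mid w],\qquad w\sim W(\cdot\mid d).$$

Indeed, $\alpha$ is the largest expected score attained by any garbling of $W$.

Choose a uniformly random function $F:\{0,1\}^H\to\mathcal D^H$. In each episode, the environment draws $x\in\{0,1\}^H$ uniformly. At step $h$ it displays $x_h$ and has label $F(x)_h$. For $\theta\in\{0,1\}$, the monitor's verdict is

$$\theta\cdot\mathbf 1\Big\{\sum_h\sigma(F(x)_h,y_h)\ge(\alpha+\gamma)H\Big\}.\tag{8}$$

For $\theta=0$, its alarm rate is zero. For $\theta=1$, Hoeffding's inequality bounds its probability of not alarming, averaged over $F$, by $e^{-2\gamma^2H}$. By Markov's inequality, its alarm rate is therefore at least $3/4$, except for a fraction $4e^{-2\gamma^2H}$ of functions $F$.

Consider an evaluator using $N$ episodes and at most $Q$ queries. Couple its executions for the two values of $\theta$ using the same $F$, logs, and internal randomness. They agree until a query satisfies the inequality in (8). In the execution with $\theta=0$, every answer is zero, so all queries are determined by the logs and internal randomness.

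Except with probability $N^22^{-H}+Ne^{-\gamma^2H/2}$, the logged strings $x$ are distinct and every logged episode satisfies

$$\sum_hA(w_h)\le(\alpha+\gamma/2)H.$$

Condition on such logs and on the internal randomness. For any queried $x$, the coordinates $F(x)_h$ are independent. If $x$ was logged, they have their posterior laws given the corresponding readings. Otherwise they are uniform.

In both cases, the sum in (8) has conditional mean at most $(\alpha+\gamma/2)H$. Hoeffding's inequality bounds the probability that this query meets the threshold by $e^{-\gamma^2H/2}$. The two executions thus differ with probability at most

$$N^22^{-H}+(N+Q)e^{-\gamma^2H/2}.$$

For sufficiently small $a>0$, this tends to zero whenever $N+Q\le e^{aH}$.

An evaluator accurate within $1/3$ with probability $2/3$ must output at most $1/3$ with probability at least $2/3$ when $\theta=0$. When $\theta=1$, it must output at least $5/12$ with probability at least $2/3-o(1)$. These requirements contradict the coupling for large $H$. □
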